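\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage[ruled,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\heading}[1]{\bigskip\begin{center}\textbf{#1}\end{center}\nopagebreak}
\newcommand{\subheading}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\begin{document}

\begin{center}
{\Large\bf Rounded Signatures and Non-approximate Subset Selection\\[1mm] with Less Than One Operation per Subset}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\heading{Abstract}

For $m$ responses and $n$ predictors of dimension $d$, non-approximate sparse regression must find the best of $\binom nk$ candidate subsets for every response. The method of conditional uncorrelation spends $O(\frac16k^3+\frac12mk^2)$ operations on each candidate, and any method that examines all the candidates spends at least one operation per candidate and response. Here we go below this limit in the worst case. We group the candidates into blocks, guess the rounded values of the determinants in a block, and check the guess by looking up a weighted sum of squares in modular tables. For arbitrary integer data and $k\le n/2$, this gives a deterministic exact method whose amortized cost per candidate is $m\,2^{-\Omega(k^{1/3})}\ell^{O(1)}$ bit operations, where $\ell$ is the sum of $k$, $\log(mnd)$ and the bit length of the data. With many responses, the exponent $k^{1/3}$ can be replaced by $\min\{k,\sqrt{\log m}\}$. In particular, the best subsets of all sizes for a response are found in time $2^{n-\Omega(n^{1/3})}$ times a polynomial in the input length. To our knowledge this is the first superpolynomial worst-case saving over exhaustive search for the problem.

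\medskip
\noindent\textbf{Key words}: subset selection, sparse regression, conditional uncorrelation, non-approximate method, exact exponential algorithm, point location.

\heading{1.\quad INTRODUCTION}

Computers have been used to search for the best subset of predictors since the 1960s \cite{Garside}. By 1974, Furnival and Wilson \cite{FW} could compute the residual sums of squares of all $2^n$ regressions with fewer than six operations per regression. The problem was later shown to be NP-hard \cite{Natarajan}, but this leaves open whether its cost has to be proportional to the number of subsets.

Let $\x_1,\dots,\x_n$ be predictors and $\y_1,\dots,\y_m$ responses, all of dimension $d$, and let $1\le k\le n-1$. For each response $\y$ we seek a set $S$ of at most $k$ predictors that minimizes
\begin{equation}
\mathrm{MSE}(S,\y)=\min_{\beta}\ \frac1d\Big\|\y-\beta_0\mathbf 1-\sum_{i\in S}\beta_i\x_i\Big\|_2^2 .
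\end{equation}
Wang, Liu, Zhang, Zheng and Wang \cite{Wang} write this error as the variance of $\y$ times the squared conditional uncorrelation
\begin{equation}\label{eq:omega}
\omega^2(\y\mid S)=\frac{\det R_{S\cup\y}}{\det R_S},
\end{equation}
where $R$ is the correlation matrix and a subscript selects a principal submatrix. They evaluate Eq.~(\ref{eq:omega}) for all responses with $O(\frac16k^3+\frac12mk^2)$ operations per candidate $S$. Sharing eliminations between candidates, as in \cite{FW}, lowers such a count, but not below one operation per candidate and response. Branch and bound \cite{FW,Hofmann} and mixed-integer optimization \cite{BKM} often discard most candidates, but we know of no worst-case guarantee that they do.

Work on worst-case bounds has concentrated on fixed $k$. Approximate solutions can be found with about $n^{k-1}$ operations \cite{HIM,CO}. For the exact problem, Gupte and Vaikuntanathan \cite{GV} derived a lower bound of $n^{k-o(1)}$ from the minimum-weight clique hypothesis, and Alman and Vassilevska Williams \cite{AV} recently refuted that hypothesis. The present paper concerns growing $k$. In this range exhaustive search takes superpolynomial time, and saving a fixed power of $n$ changes little.

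We prove that the amortized cost of a candidate can \emph{decrease} with $k$. Suppose that the data are integers of absolute value less than $2^L$, which covers rational and fixed-point data after scaling. With logarithms to base 2, put
\begin{equation}\label{eq:param}
\begin{gathered}
\kappa=\min\{k,n-k\},\qquad \ell=k+L+\log(mnd),\\
\theta=\min\Big\{\kappa,\ \max\Big\{\Big(\log\big(m\tbinom nk\big)\Big)^{1/3},\ (\log m)^{1/2}\Big\}\Big\}.
\end{gathered}
\end{equation}
Our main result, Theorem~\ref{thm:many}, finds an optimal subset for every response in deterministic time
\begin{equation}\label{eq:main}
\Big(m\binom nk2^{-c\theta}+(m+n)nd\Big)\,\ell^{O(1)},
\end{equation}
where $c>0$ is an absolute constant. Time means bit operations on a random-access machine with logarithmic cost. No assumption is made on rank, conditioning, noise or $d$. For $k\le n/2$ and data of polynomial size, the saving exceeds every power of $n$ as soon as $k/\log^2n\to\infty$. For fixed $k$ we claim no improvement.

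The closest earlier technique is that of Bajpai, Krishan, Kush, Limaye and Srinivasan \cite{BKKLS}, who count the satisfying assignments of a quadratic threshold function in time $2^{n-\tilde\Omega(n^{1/3})}$. They fix most of the variables and look up the answer to the remaining small problem, and we follow this plan. Their lookup uses the linear decision trees of Kane, Lovett, Moran and Zhang \cite{KLMZ}, which apply because the remaining tests are linear in a few coefficients. Our remaining tests are exponentially many linearly independent determinants, so we need a different lookup. It uses three known tools: Warren's bound on sign patterns \cite{Warren}, the location of a point from a sample of the tests \cite{HW,Meiser}, and the evaluation of polynomials from tables modulo small primes, due to Kedlaya and Umans \cite{KU}. Tabulation of polynomials has also been used to speed up permanents and related sums \cite{BKW}. The ingredient that we add is a test that confirms many signs by a single evaluation of a polynomial of low degree.

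Section 2 develops the lookup, Section 3 applies it to subset selection, and Section 4 analyzes the cost.

\heading{2.\quad ROUNDED SIGNATURES}

In this section $s,v\ge1$ and $b\ge s+v$ are integers, $N=2^s$, and $f_1,\dots,f_N$ are polynomials in $v$ variables with integer coefficients and degree at most $b$. We assume that each $f_i$ can be evaluated at a point with $r$-bit integer coordinates in time $(b+r)^{O(1)}$. A \emph{query} is a point $z\in\Z^v$ such that all coordinates of $z$ and all values $f_i(z)$ have absolute value less than $2^b$. To \emph{answer} the query is to find an index $i$ with $f_i(z)<0$, or to report that there is none. We want to answer many queries with far fewer than $N$ operations each.

For an integer $a$, let $[a]$ be obtained by keeping the sign and the $s+2$ leading binary digits of $a$ and replacing the other digits by zeros. The map $a\mapsto[a]$ is nondecreasing, and
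\begin{equation}\label{eq:round}
\sgn[a]=\sgn a,\qquad |a-[a]|\le\frac{|[a]|}{2N}.
\end{equation}
Indeed, if $|a|$ has $r>s+2$ digits, then $|a-[a]|<2^{r-s-2}$ and $|[a]|\ge2^{r-1}$. We call
\[
\lambda(z)=\big([f_1(z)],\dots,[f_N(z)]\big)
\]
the \emph{rounded signature} of $z$. Our first lemma says that there are few signatures.

\begin{lemma}\label{lem:count}
The queries have at most $K=(7bN)^{2v}$ distinct signatures.
\end{lemma}

\begin{proof}
Warren's theorem \cite{Warren} states that $M\ge v$ real polynomials of degree at most $b$ in $v$ variables take at most $(4\mathrm{e}bM/v)^v$ sign patterns with no zero entry.

For each sign and each number of digits, $[a]$ takes at most $2^{s+1}=2N$ values. So it takes at most $4bN+1$ values for $|a|<2^b$. By monotonicity there are $4bN$ half-integers $t$ such that the signs of the numbers $a-t$ determine $[a]$. Hence $\lambda(z)$ is determined by the signs of the $M=4bN^2$ polynomials $f_i-t$, none of which vanishes at an integer point. The number of signatures is therefore at most $(16\mathrm{e}b^2N^2)^v\le K$.
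\end{proof}

Now let $h=(h_1,\dots,h_N)$ be the signature of some query. We regard it as a guess for the signature of another query $z$. Put $\mu_i=\lceil 2^{2b}/h_i^2\rceil$ if $h_i\ne0$, and $\mu_i=2^{2b}$ if $h_i=0$. For $I\subseteq\{1,\dots,N\}$ define the integer polynomial
\begin{equation}\label{eq:test}
\Phi_{h,I}(z)=\sum_{i\in I}\mu_i\big(f_i(z)-h_i\big)^2 .
\end{equation}
We say that $I$ \emph{passes} if $\Phi_{h,I}(z)<2^{2b}$, and that it \emph{fails} otherwise. The weights make the test measure relative errors, so that it works however widely the values $f_i(z)$ differ in size.

\begin{lemma}\label{lem:test}
Let $z$ be a query.

(a) If $I$ passes, then $\sgn f_i(z)=\sgn h_i$ for all $i\in I$.

(b) If $[f_i(z)]=h_i$ for all $i\in I$, then $I$ passes.
\end{lemma}

\begin{proof}
(a) Suppose that the signs differ at $i\in I$. If $h_i=0$, then $|f_i(z)|\ge1$. If $h_i\neq0$, then $|f_i(z)-h_i|\ge|h_i|$. In both cases the $i$th term of Eq.~(\ref{eq:test}) is at least $2^{2b}$, so $I$ fails.

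(b) The terms with $h_i=0$ vanish. For the others, $|h_i|<2^b$ gives $\mu_i\le2\cdot2^{2b}/h_i^2$, so by Eq.~(\ref{eq:round}) each term is at most $2^{2b}/(2N^2)$. There are at most $N$ terms.
\end{proof}

Arrange the indices $1,\dots,N$ as the leaves of a complete binary tree of depth $s$, and identify each node with the set of leaves below it. Although $\Phi_{h,I}$ has up to $N$ summands, its values at queries are short integers. They can therefore be recovered from residues as in \cite{KU}.

\begin{lemma}\label{lem:table}
Given $h$, we can build in time $(Nb)^{O(v)}$ tables from which $\Phi_{h,I}(z)$ is computed in time $b^{O(1)}$ for any node $I$ and any query $z$.
\end{lemma}

\begin{proof}
Since $\mu_i\le2^{2b}$ and $|f_i(z)-h_i|<2^{b+1}$, we have $0\le\Phi_{h,I}(z)<2^{5b+2}$. Take the first $5b+2$ primes. Their product is at least $2^{5b+2}$, and each is at most $(5b+2)^2$. For every node $I$, every such prime $p$ and every $u\in\{0,\dots,p-1\}^v$, store $\Phi_{h,I}(u)\bmod p$. There are at most $2N(5b+2)^{2v+1}$ entries, and each takes time $Nb^{O(1)}$ to compute.

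Given $z$, reduce it modulo each prime, read the corresponding entries, and recover $\Phi_{h,I}(z)$ by the Chinese remainder theorem. An address has $O(v\log(Nb))=O(b^2)$ bits, so this takes time $b^{O(1)}$.
\end{proof}

It remains to find a good guess. We keep a list $\mathcal L$ of distinct signatures seen so far, which is initially empty. With each $h\in\mathcal L$ we store its tables and, for each node $I$, an index $i\in I$ with $h_i<0$ if there is one. We also keep a \emph{probe set} $J\subseteq\{1,\dots,N\}$ with the following property:
\begin{equation}\label{eq:probe}
\text{two members of $\mathcal L$ that agree on $J$ differ in at most $\sqrt N$ coordinates.}
\end{equation}
The list is sorted by the restrictions of its members to $J$. Queries are answered by Algorithm~\ref{alg:search}.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A query $z$; the stored list $\mathcal L$, its tables, and the probe set $J$}
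\KwOut{An index $i$ with $f_i(z)<0$, or ``none''}
compute $[f_i(z)]$ for $i\in J$, and find by binary search some $h\in\mathcal L$ with these entries on $J$\;
\If{such an $h$ exists}{
test the root, and recursively test both children of every failing internal node; abandon this search if it needs more than $1+2(s+1)\sqrt N$ tests\;
\If{the search was completed}{
inspect the stored index of each passing node, and evaluate $f_i(z)$ at each failing leaf $i$\;
\Return an index found to be negative, or ``none''\;
}
}
evaluate all $f_i(z)$; add $\lambda(z)$ to $\mathcal L$ and build its tables; recompute $J$ and sort $\mathcal L$\;\label{line:new}
\Return the answer given by these values\;
\caption{Search for a negative value}\label{alg:search}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} answers any sequence of $Q$ queries, which may be chosen adaptively, in total time
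\[
Q\sqrt N\,b^{O(1)}+(Nb)^{O(v)} .
\]
\end{lemma}

\begin{proof}
When the tree search is completed, the passing nodes and the failing leaves that it visited partition $\{1,\dots,N\}$. By Lemma~\ref{lem:test}(a), the signs on a passing node are those of $h$. So the answer is correct, whichever $h$ was used.

The probe set is built greedily. Call two members of $\mathcal L$ \emph{far} if they differ in more than $\sqrt N$ coordinates. By Lemma~\ref{lem:count} there are fewer than $K^2$ far pairs. By averaging, some coordinate separates at least a fraction $N^{-1/2}$ of the far pairs not yet separated, and we add it to $J$. After $\lceil2\sqrt N\ln K\rceil$ steps no far pair is left, so (\ref{eq:probe}) holds. Since $\ln K=O(b^2)$, we have $|J|=O(\sqrt Nb^2)$. The construction takes time $(KNb)^{O(1)}=(Nb)^{O(v)}$.

By this bound on $|J|$, Lemma~\ref{lem:table} and the limit on the number of tests, the work before Line~\ref{line:new} takes time $\sqrt Nb^{O(1)}$ per query.

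Suppose that $\lambda(z)$ is already in $\mathcal L$. Then the first line finds some $h$, and by (\ref{eq:probe}) it differs from $\lambda(z)$ in at most $\sqrt N$ coordinates. By Lemma~\ref{lem:test}(b), every failing node contains one of these coordinates. Each coordinate lies in $s+1$ nodes, so at most $(s+1)\sqrt N$ nodes fail and at most $1+2(s+1)\sqrt N$ are tested. The search is therefore completed.

It follows that every execution of Line~\ref{line:new} adds a new signature. This happens at most $K=(Nb)^{O(v)}$ times, at a cost of $(Nb)^{O(v)}$ each time.
\end{proof}

The bit length $b$ enters the second term only as $b^{O(v)}$, whereas a table of all possible queries would have about $2^{bv}$ entries. This matters below, because the queries are determinants of order close to $k$, whose bit length is much larger than $s$.

\heading{3.\quad SUBSET SELECTION BY BLOCKS}

We now divide almost all candidate subsets into blocks of size $2^s$, in such a way that each block gives one query for each response and threshold. Throughout this section $s$ is an integer with $1\le s\le\kappa/10$.

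\subheading{3.1 Method}

We first put Eq.~(\ref{eq:omega}) into integer form. Replace each data vector $\x$ by the centered integer vector $d\x-(\mathbf 1^T\x)\mathbf 1$, and let $G$ be the Gram matrix of the centered vectors. Entries between two different responses are never needed. The entries have absolute value at most $2^B$, where $B=2L+2+3\lceil\log d\rceil$. Every minor of order at most $k+1$ therefore has absolute value at most $2^D$, where
\[
D=(k+1)\big(B+\lceil\log(k+1)\rceil\big)=O(\ell^2).
\]
Such minors can be computed exactly in time $\ell^{O(1)}$ \cite{Bareiss}.

Call $S$ \emph{independent} if $\det G_S>0$. A greedy scan of the predictors takes time $n\ell^{O(1)}$ and finds either an independent $k$-subset or a smaller basis of all the centered predictors. In the second case this basis is optimal for every response, and we stop. In the first case the span of any set of at most $k$ centered predictors lies in the span of an independent $k$-subset. It then suffices to minimize, over independent $k$-subsets, the quantity
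\begin{equation}\label{eq:E}
E(S,\y)=\frac{\det G_{S\cup\y}}{\det G_S}=d^3\,\mathrm{MSE}(S,\y).
\end{equation}
From now on we use only that $G$ has integer entries bounded by $2^B$ and that $G_{S\cup\y}$ is positive semidefinite for all $k$-subsets $S$. In particular $0\le E(S,\y)\le 2^B$, and two distinct values of $E$ differ by at least $2^{-2D}$.

To form the blocks, pair the predictors as $\{1,2\},\{3,4\},\dots$, leaving the last one unpaired if $n$ is odd. A $k$-subset $S$ \emph{splits} a pair if it contains exactly one member of it. Call $S$ \emph{regular} if it splits at least $s$ pairs. For a regular $S$, let $C$ be the union of the first $s$ pairs that it splits, and let $A=S\setminus C$. The \emph{block} $(A,C)$ consists of the $2^s$ sets $A\cup T$, where $T$ contains one member of each pair in $C$.

\begin{lemma}\label{lem:blocks}
The blocks partition the regular subsets, so there are at most $\binom nk2^{-s}$ blocks. There are at most $\sqrt{8\kappa}\binom nk2^{-s}$ irregular subsets. The blocks and the irregular subsets can be listed in time $\ell^{O(1)}$ each.
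\end{lemma}

\begin{proof}
All members of a block split the same pairs and agree outside $C$, so they define the same block. This proves the first statement.

Let $\nu(S)$ be the number of pairs split by $S$. The sum of $2^{-\nu(S)}$ over all $k$-subsets is the coefficient of $t^k$ in $(1+t+t^2)^{\lfloor n/2\rfloor}(1+t)^{n\bmod2}$. Hence, for every $t>0$,
\[
\sum_{|S|=k}2^{-\nu(S)}\le t^{-k}(1+t)^n\Big(1-\frac{t}{(1+t)^2}\Big)^{\lfloor n/2\rfloor}.
\]
Take $t=k/(n-k)$. Then $t/(1+t)^2=k(n-k)/n^2\ge\kappa/(2n)$. Since $\lfloor n/2\rfloor\ge n/3$, the last factor is at most $\mathrm e^{-\kappa/6}$. The standard estimate of a binomial coefficient \cite[Ch.~10, Lemma~7]{MS} gives
\[
t^{-k}(1+t)^n=\frac{n^n}{k^k(n-k)^{n-k}}\le\sqrt{\frac{8k(n-k)}n}\binom nk\le\sqrt{8\kappa}\binom nk .
\]
Every irregular subset contributes at least $2^{-s}$ to the sum. So their number is at most $2^s\mathrm e^{-\kappa/6}\sqrt{8\kappa}\binom nk$, and $\kappa\ge10s$ implies $\mathrm e^{-\kappa/6}\le2^{-2s}$.

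For the listing, run through the feasible triples $(i,\nu,\epsilon)$ with $2i+\nu+\epsilon=k$. Here $i$ counts the pairs contained in the subset, $\nu$ counts the split pairs, and $\epsilon\in\{0,1\}$ records the unpaired predictor. For each triple, list lexicographically the choices of $i+\nu$ pairs and of the $\nu$ split pairs among them. Then choose a member of every split pair if $\nu<s$, or of every split pair except the first $s$ if $\nu\ge s$. Each item is described by $O(k)$ indices and is obtained from the previous one in time $\ell^{O(1)}$.
\end{proof}

Fix a block $(A,C)$ and a response $\y$, and let $\delta=\det G_A$. If $\delta=0$, no member of the block is independent and the block is skipped. Otherwise, for $p,q\in C\cup\{\y\}$, let
\[
Z_{pq}=\det\begin{bmatrix}G_A&G_{Aq}\\ G_{pA}&G_{pq}\end{bmatrix}.
\]
Number the elements of $C$ as $1,\dots,2s$ in increasing order, and give $\y$ the number $2s+1$. The sets $T$ are then the same $2^s$ subsets of $\{1,\dots,2s\}$ for every block. Define
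\begin{equation}\label{eq:fT}
f_T(Z,w)=2^{2D}\det Z_{T\cup\y}-w\det Z_T .
\end{equation}

\begin{lemma}\label{lem:poly}
Let $\tau$ be an integer with $0\le\tau\le2^{3D+1}$, and put $b=(s+5)D$. Then $f_T(Z,\tau\delta)<0$ if and only if $A\cup T$ is independent and $2^{2D}E(A\cup T,\y)<\tau$. The entries of $Z$, the number $\tau\delta$ and all the values $f_T(Z,\tau\delta)$ are integers of absolute value less than $2^b$.
\end{lemma}

\begin{proof}
The matrix $Z/\delta$ is the Schur complement of $G_A$. Hence $\det Z_U=\delta^{|U|-1}\det G_{A\cup U}$ for $U\subseteq C\cup\{\y\}$, and
\[
f_T(Z,\tau\delta)=\delta^s\big(2^{2D}\det G_{A\cup T\cup\y}-\tau\det G_{A\cup T}\big).
\]
If $A\cup T$ is not independent, both determinants vanish by positive semidefiniteness. If it is independent, divide by $\delta^s\det G_{A\cup T}>0$ and use Eq.~(\ref{eq:E}).

The number $\delta$, the entries of $Z$ and the two determinants in the last display are minors of $G$ of order at most $k+1$. So $|Z_{pq}|\le2^D$, $\tau\delta\le2^{4D+1}$ and $|f_T(Z,\tau\delta)|\le2^{sD+4D+1}<2^b$.
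\end{proof}

We regard the $f_T$ as $N=2^s$ polynomials in $w$ and the entries of a symmetric matrix of order $2s+1$. They have degree $s+1$ and
\[
v=(2s+1)(s+1)+1
\]
variables. Since $D\ge2(k+1)\ge20s$, we have $b\ge s+v$, and also $b=O(\ell^3)$. Thus the assumptions of Section 2 hold. The polynomials do not depend on the block, the response or the threshold, so a single copy of the data structure serves the whole computation. The resulting method is Algorithm~\ref{alg:select}.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{The matrix $G$, the parameter $s$, and an independent $k$-subset $S_0$}
\KwOut{An optimal subset $S_\y$ for every response $\y$}
for every $\y$, set $\mathrm{lo}_\y=0$, $\mathrm{hi}_\y=2^{B+2D+1}$ and $S_\y=S_0$\;
\For{$\mathrm{pass}\gets1$ \textbf{to} $B+2D+1$}{
for every $\y$, set $\tau_\y=(\mathrm{lo}_\y+\mathrm{hi}_\y)/2$\;
\ForEach{irregular independent subset $S$ and response $\y$}{
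if $2^{2D}E(S,\y)<\tau_\y$, record $S$ for $\y$\;
}
\ForEach{block $(A,C)$ with $\delta>0$}{
\ForEach{response $\y$}{
compute $Z$ and run Algorithm~\ref{alg:search} on the query $(Z,\tau_\y\delta)$\;
if it returns $T$, record $A\cup T$ for $\y$\;
}
}
for every $\y$: if a subset was recorded for $\y$ in this pass, make it $S_\y$ and set $\mathrm{hi}_\y=\tau_\y$; otherwise set $\mathrm{lo}_\y=\tau_\y$\;
}
\Return the subsets $S_\y$\;
\caption{Subset selection by blocks}\label{alg:select}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:select} returns an optimal subset for every response.
\end{lemma}

\begin{proof}
The thresholds are integers between $0$ and $2^{3D+1}$, because $B\le D$. By Lemmas \ref{lem:search}, \ref{lem:blocks} and \ref{lem:poly}, a pass records for $\y$ only independent subsets with $2^{2D}E(S,\y)<\tau_\y$, and it records one whenever one exists. Hence the relations
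\[
\mathrm{lo}_\y\le2^{2D}\min_SE(S,\y)\le2^{2D}E(S_\y,\y)<\mathrm{hi}_\y,
\]
which hold initially, hold after every pass. At the end $\mathrm{hi}_\y-\mathrm{lo}_\y=1$. So $E(S_\y,\y)$ exceeds the minimum by less than $2^{-2D}$ and must equal it.
\end{proof}

\subheading{3.2 Algorithm Optimization}

In \cite{Wang}, the triangularization of $R_S$ is reused for all responses. A similar separation helps here when $m$ is large. Within one block, the submatrix $Z_C$ does not depend on the response. We may therefore substitute its entries into Eq.~(\ref{eq:fT}) as constants. The remaining variables are $w$ and the last column of $Z$, so that
\[
v=2s+2 .
\]
The assumptions of Section 2 still hold with the same $b$, and Lemma~\ref{lem:correct} is unaffected.

The polynomials now depend on the block. In each pass we start an empty data structure for each block, submit the $m$ queries of that block, and then discard the structure. We call this the \emph{local} version of Algorithm~\ref{alg:select}, and the version of Section 3.1 the \emph{global} version.

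\heading{4.\quad TIME COMPLEXITY ANALYSIS}

Computing the needed entries of $G$ and running the greedy scan take time $(m+n)nd\,\ell^{O(1)}$. We leave this term aside until the statements of the theorems. Direct enumeration of Eq.~(\ref{eq:E}) takes time $m\binom nk\ell^{O(1)}$.

Algorithm~\ref{alg:select} makes $O(\ell^2)$ passes. By Lemma~\ref{lem:blocks}, each pass spends time $m\binom nk2^{-s}\ell^{O(1)}$ on the irregular subsets and on forming at most $m\binom nk2^{-s}$ queries. Apply Lemma~\ref{lem:search} with $N=2^s$, $b=O(\ell^3)$, and $v=O(s^2)$ or $v=O(s)$. We obtain an absolute constant $a\ge1$ such that the two versions take time
\begin{align}
T_{\rm global}&\le m\binom nk2^{-s/2}\ell^{O(1)}+(2^s\ell)^{as^2},\label{eq:global}\\
T_{\rm local}&\le\binom nk2^{-s}\Big(m2^{s/2}+(2^s\ell)^{as}\Big)\ell^{O(1)}.\label{eq:local}
\end{align}
We put $c=1/(20a)$.

\subheading{4.1 A Single Response}

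\begin{theorem}\label{thm:one}
Let $m=1$, let $1\le k\le n-1$, and let the data be integers of absolute value less than $2^L$. With $\theta=\min\{\kappa,(\log\binom nk)^{1/3}\}$, an optimal subset can be found deterministically in time
\[
\Big(\binom nk2^{-c\theta}+n^2d\Big)\ell^{O(1)} .
\]
\end{theorem}

\begin{proof}
Let $H=\log\binom nk$ and $s=\lfloor\theta/(10a)\rfloor$. Then $s\le\kappa/10$ and $2^{-s/2}\le2\cdot2^{-c\theta}$.

If $2^s\le\ell$, use direct enumeration. Its cost is at most $\binom nk2^{-s}\ell^{O(1)}$, after the exponent of $\ell$ is raised by one.

If $2^s>\ell$, then $s\ge1$ and we use the global version. Since $s\le H^{1/3}/(10a)$,
\[
(2^s\ell)^{as^2}\le2^{2as^3}\le2^{H/2}\le2^{H-s/2}.
\]
So the second term of Eq.~(\ref{eq:global}) is dominated by the first.
\end{proof}

\begin{corollary}\label{cor:all}
Let $m=1$.

(a) If $k\le n/2$, then $\theta\ge k^{1/3}$. If moreover $k/\log^2n\to\infty$ and $d,L\le n^{O(1)}$, the running time is $\binom nk/n^{\omega(1)}$.

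(b) Optimal subsets for all values of $k$ together can be found in time $2^{n-\Omega(n^{1/3})}(ndL)^{O(1)}$.
\end{corollary}

\begin{proof}
(a) We have $\log\binom nk\ge k\log(n/k)\ge k$, which gives the first statement. For the second, $k\log(n/k)\ge\frac12k\log n$ if $k\le\sqrt n$, and $k^{1/3}\ge n^{1/6}$ otherwise. In both cases $\theta/\log n\to\infty$. Both $\ell$ and $n^2d$ are polynomial in $n$, while $\binom nk\ge2^k$ is superpolynomial.

(b) If $\kappa\ge n/4$, then $\binom nk\ge2^\kappa$ gives $\theta\ge(n/4)^{1/3}$. If $\kappa<n/4$, then $\binom nk\le2^{0.82n}$. Sum over $k$; the case $k=n$ is trivial.
\end{proof}

Part (b) also covers model selection by criteria such as AIC, BIC and Mallows' $C_p$, since these are optimized by comparing the best subsets of the different sizes.

\subheading{4.2 Several Responses}

\begin{theorem}\label{thm:many}
Let $m\ge1$, let $1\le k\le n-1$, and let the data be integers of absolute value less than $2^L$. With $\theta$ and $\ell$ as in Eq.~(\ref{eq:param}), optimal subsets for all $m$ responses can be found deterministically in time
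\[
\Big(m\binom nk2^{-c\theta}+(m+n)nd\Big)\ell^{O(1)} .
\]
\end{theorem}

\begin{proof}
Let $H=\log(m\binom nk)$ and $s=\lfloor\theta/(10a)\rfloor$. If $2^s\le\ell$, direct enumeration suffices as before. So assume that $2^s>\ell$.

If $\theta\le H^{1/3}$, use the global version. The calculation in the proof of Theorem~\ref{thm:one} gives $(2^s\ell)^{as^2}\le2^{H-s/2}=m\binom nk2^{-s/2}$.

Otherwise $\theta\le\sqrt{\log m}$, and we use the local version. Then $(2^s\ell)^{as}\le2^{2as^2}\le m$.

In both cases Eq.~(\ref{eq:global}) or Eq.~(\ref{eq:local}) is at most $m\binom nk2^{-s/2}\ell^{O(1)}$.
\end{proof}

Table~\ref{tab} compares the costs. There is an absolute constant $c'>0$ such that, whenever $\ell\le2^{c'\theta}$, the factor $\ell^{O(1)}$ is absorbed. The amortized cost is then $2^{-\Omega(\theta)}$ bit operations per candidate and response. For example, when $k\le n/2$, the data may have $2^{\Omega(k^{1/3})}$ bits each.

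\begin{table}[t]
\centering
\caption{Amortized cost per candidate subset for $m$ responses and $k\le n/2$, after inner products have been computed. The first three rows count arithmetic operations, and the last two count bit operations.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Method & Cost per candidate\\
\hline
Hat matrix, as analyzed in \cite{Wang} & $O(\frac16k^3+mk^2+mkd)$\\
Conditional uncorrelation \cite{Wang} & $O(\frac16k^3+\frac12mk^2)$\\
Furnival--Wilson \cite{FW}, over all $2^n$ subsets & $O(m)$\\
Theorem~\ref{thm:many}, any $m$ & $m\,2^{-ck^{1/3}}\ell^{O(1)}$\\
Theorem~\ref{thm:many}, $m\ge2^{k^2}$ & $m\,2^{-ck}\ell^{O(1)}$\\
\hline
\end{tabular}
\end{table}

\subheading{4.3 Discussion}

The method of \cite{Wang} is stated for real correlation coefficients. Our method extends to them when a separation bound is known, and this bound may be doubly exponentially small in $\theta$ without destroying the saving.

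\begin{corollary}\label{cor:real}
Let $R$ be a real correlation matrix, and count an arithmetic operation or a comparison on real numbers as one step. Suppose that we are given $\gamma\in(0,1)$ with two properties. First, $\det R_S\ge\gamma$ for every $k$-subset $S$. Second, for every response $\y$, each non-optimal value of $\omega^2(\y\mid S)$ exceeds the optimal value by at least $\gamma$. Then optimal subsets for all responses can be found in
\[
\Big(m\binom nk2^{-c\theta}+(m+n)n\Big)\big(k+\log(mn/\gamma)\big)^{O(1)}
\]
steps.
\end{corollary}

\begin{proof}
Let $u=\lceil\log(9k/\gamma^2)\rceil$. Put $G_{pq}=\lfloor2^uR_{pq}\rfloor$ for $p\ne q$, and $G_{pp}=2^u+k$. Each entry is found by bisection in $O(u)$ steps. By diagonal dominance, for every $k$-subset $S$,
\[
R_{S\cup\y}\preceq2^{-u}G_{S\cup\y}\preceq R_{S\cup\y}+2k2^{-u}I .
\]
In particular $G_{S\cup\y}$ is positive semidefinite and $S$ is independent. So the proof of Theorem~\ref{thm:many} applies to $G$, with $B=u+1$ and $\ell=k+\log(mn/\gamma)$, and minimizes $E(S,\y)=\det G_{S\cup\y}/\det G_S$.

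The numbers $\omega^2(\y\mid S)$ and $E(S,\y)$ are the minima of the quadratic forms $R_{S\cup\y}$ and $G_{S\cup\y}$ over vectors of the form $(\beta,-1)$. The minimizer for $R$ satisfies $\beta^TR_S\beta\le1$. The $k-1$ largest eigenvalues of $R_S$ have sum at most $k$ and hence product at most $\mathrm e$. So the smallest eigenvalue is at least $\gamma/\mathrm e$, and $\|\beta\|_2^2\le\mathrm e/\gamma$. Therefore
\[
0\le2^{-u}E(S,\y)-\omega^2(\y\mid S)\le2k2^{-u}(1+\mathrm e/\gamma)<\gamma ,
\]
and every minimizer of $E(\cdot,\y)$ minimizes $\omega^2(\y\mid\cdot)$.
\end{proof}

The saving has a simple source. A block of $2^s$ subsets is described by only $O(s^2)$ numbers, so only $2^{O(s^3)}$ signatures occur when $\ell\le2^s$. If there are many more blocks than signatures, almost every block repeats a signature seen before, and Lemma~\ref{lem:test} lets us use this without examining all its members. Balancing $2^{O(s^3)}$ against the number of candidates produces the exponent $1/3$.

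The result is asymptotic. The constant $c$ is small and the tables are large, so we do not expect the method to compete with branch and bound on problems of practical size.

\heading{5.\quad CONCLUSION}

Exact subset selection does not require one operation for each candidate subset. By checking rounded determinants a block at a time, we reduced the amortized cost per candidate from $O(\frac16k^3+\frac12mk^2)$ to $m\,2^{-\Omega(\theta)}\ell^{O(1)}$, where $\theta\ge\max\{k^{1/3},\min\{k,\sqrt{\log m}\}\}$ for $k\le n/2$. The bound holds for all integer data, and it gives the best subsets of all sizes in time $2^{n-\Omega(n^{1/3})}$ up to a polynomial factor. Two questions remain open: whether the exponent $1/3$ can be increased, and whether a similar saving is possible for arbitrary real data without a separation bound.

\begin{thebibliography}{99}\small

\bibitem{AV} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

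\bibitem{BKKLS} S. Bajpai, V. Krishan, D. Kush, N. Limaye, and S. Srinivasan. A \#SAT algorithm for small constant-depth circuits with PTF gates. arXiv:1809.05932, 2018.

\bibitem{Bareiss} E. H. Bareiss. Sylvester's identity and multistep integer-preserving Gaussian elimination. \emph{Mathematics of Computation}, 22:565--578, 1968.

\bibitem{BKM} D. Bertsimas, A. King, and R. Mazumder. Best subset selection via a modern optimization lens. \emph{Annals of Statistics}, 44:813--852, 2016.

\bibitem{BKW} A. Bj\"orklund, P. Kaski, and R. Williams. Generalized Kakeya sets for polynomial evaluation and faster computation of fermionants. \emph{Algorithmica}, 81, 2019.

\bibitem{CO} J. Cardinal and A. Ooms. Sparse regression via range counting. arXiv:1908.00351, 2019.

\bibitem{FW} G. M. Furnival and R. W. Wilson, Jr. Regressions by leaps and bounds. \emph{Technometrics}, 16:499--511, 1974.

\bibitem{Garside} M. J. Garside. The best sub-set in multiple regression analysis. \emph{Applied Statistics}, 14:196--200, 1965.

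\bibitem{GV} A. Gupte and V. Vaikuntanathan. The fine-grained hardness of sparse linear regression. arXiv:2106.03131, 2021.

\bibitem{HIM} S. Har-Peled, P. Indyk, and S. Mahabadi. Approximate sparse linear regression. arXiv:1609.08739, 2016.

\bibitem{HW} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem{Hofmann} M. Hofmann, C. Gatu, E. J. Kontoghiorghes, A. Colubi, and A. Zeileis. lmSubsets: Exact variable-subset selection in linear regression for R. \emph{Journal of Statistical Software}, 93(3), 2020.

\bibitem{KLMZ} D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In \emph{Proceedings of FOCS}, 2017.

\bibitem{KU} K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. \emph{SIAM Journal on Computing}, 40:1767--1802, 2011.

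\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Meiser} S. Meiser. Point location in arrangements of hyperplanes. \emph{Information and Computation}, 106:286--303, 1993.

\bibitem{Natarajan} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 24:227--234, 1995.

\bibitem{Wang} J. Wang, Q. Liu, S. Zhang, N. Zheng, and F.-Y. Wang. Conditional uncorrelation and efficient non-approximate subset selection in sparse regression. arXiv:2009.03986, 2020.

\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\end{thebibliography}

\end{document}
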